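# Nonconvex separation, marginal pricing equilibria and a normal cone for each prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed production sets with free disposal in $\mathbb R^\ell$, $\ell\ge3$, and normal cones that are local, affinely covariant, have a closed graph and lie in Clarke's cone. For every prime $q$ we construct such a cone $N_q$ with two properties: it satisfies the nonconvex separation property, and marginal pricing equilibria exist for it under the usual boundedness, survival and revenue assumptions. It is contained, sometimes strictly, in the intermediate cone used by Bonnisseau and Cornet. Conversely, every cone with these two properties contains one fixed $N_q$ on all production sets whose Clarke normal rays form a space of dimension at most $\ell-1$. This class includes the semialgebraic production sets and the finite unions of convex ones. The cones $N_q$ are pairwise incomparable, so there is no smallest cone with both properties. For polyhedral sets, $N_q$ is computed from the Euler characteristic, modulo $q$, of the set of profitable directions.

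**Key words.** Variational analysis – Nonconvex separation – Normal cone – Marginal pricing rule – Equilibrium price – Topological degree

## 1. Introduction

Let $Y_1,\dots,Y_n\subseteq\mathbb R^\ell$ be closed sets, and let $y_j\in Y_j$ be points whose sum lies on the boundary of $\sum Y_j$. The nonconvex separation property provides a nonzero vector that is normal to every $Y_j$ at $y_j$. It goes back to Kruger and Mordukhovich ([19]) and to Cornet and Rockafellar. Jofré and Rivera Cayupi ([15]) proved it with subgradients of the distance function, which generate the limiting normal cone $N$, and deduced a Second Welfare Theorem for nonconvex economies. The size of the cone matters here, since Clarke's cone $N_C$ can be so large that it puts no restriction on prices ([16]).

In economics a normal cone is also a pricing rule for firms, and it should admit an equilibrium for a given distribution of income. This holds for $N_C$ ([2]) but can fail for $N$ ([18]). Bonnisseau, Cornet and Czarnecki ([3], [4]) showed that it holds for the intermediate cone $N_I$ of [7], which lies between the two. To our knowledge, $N_I$ is the smallest cone for which existence has been proved with general production sets.

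This paper asks how small a cone can be if it must give both separation and existence. We work with at least three goods, and with local, affinely covariant subcones of $N_C$ with closed graph. For each prime $q$ we construct a cone $N\subseteq N_q\subseteq N_I$ that gives both results, with no regularity assumption on the production sets. We then show that every cone giving both results contains some $N_q$ on all *thin* production sets, a class that includes the semialgebraic ones. On that class the minimal cones are therefore in one-to-one correspondence with the primes. In particular, $N_2$ and $N_3$ each guarantee an equilibrium, while $N_2\cap N_3$ does not.

Several ingredients come from earlier work. The local deformations of Section 3, and the way they are composed, come from the theory of the weak slope ([9]). A related object, lying between the limiting and Clarke subdifferentials, is Vichery's homological subdifferential ([24]). Our multiplicities are a topological version of those of the normal and characteristic cycles ([11], [17]), and the index formula behind Section 4 is classical ([1]). The use of Morse theory to exploit the survival assumption is due to Bonnisseau and Cornet ([2], [3]). Removing solutions by Hopf's theorem is familiar from fixed point theory ([20]). The contribution here is the reduction of the pricing rule modulo a prime, the existence theorem for the reduced rule, and the converse.

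The main theorem is stated in Section 3, where the cones are constructed. Section 4 computes them for polyhedral sets. Section 5 proves existence and Section 6 proves minimality.

## 2. Preliminaries

Throughout, $\ell\ge3$, $d=\ell-1$, $e=(1,\dots,1)$, and $e_h$ is the $h$-th coordinate vector. We set
$$E=\{s\in\mathbb R^\ell\mid\langle s,e\rangle=0\},\quad \Pi=\{p\in\mathbb R^\ell\mid\langle p,e\rangle=1\},\quad S=\Pi\cap\mathbb R^\ell_+,\quad M=E\times\Pi .$$
For $K\subseteq M$ and $V\subseteq E$ we write $K|_V=K\cap(V\times\Pi)$. Clarke's subdifferential is $\partial_c$ and the distance function to $Y$ is $d_Y$. We refer to [6] and [22] for nonsmooth analysis.

A *production set* is a closed set $Y$ with $\emptyset\ne Y\ne\mathbb R^\ell$ and $Y-\mathbb R^\ell_+=Y$. The function $z\mapsto\min\{t\mid z-te\in Y\}$ is nondecreasing and increases by $t$ when $te$ is added to $z$. It is therefore Lipschitz, with gradient in $S$. If $\lambda$ is its restriction to $E$, then
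$$Y=\{s-te\mid s\in E,\ t\ge\lambda(s)\}.$$
Conversely, every Lipschitz $\lambda$ with $e/\ell+\nabla\lambda\in S$ almost everywhere defines a production set. The boundary of $Y$ is parametrized by $y(s)=s-\lambda(s)e$, and
$$N_C(Y,y(s))=\mathbb R_+\big(e/\ell+\partial_c\lambda(s)\big).$$
The *profit* at $(s,p)\in M$ is $\pi(s,p)=\langle p,y(s)\rangle=\langle p,s\rangle-\lambda(s)$.

**Definition 1.** A *marginal rule* $\mathcal N$ assigns to each production set $Y$ and each $y\in bd\,Y$ a cone $\mathcal N(Y,y)\subseteq N_C(Y,y)$ containing $0$, subject to two conditions.

- (N1) The graph $\{(s,p)\in M\mid p\in\mathcal N(Y,y(s))\}$, denoted by $\operatorname{gph}\mathcal N$, is closed.
- (N2) Suppose that an affine automorphism $T$ with linear part $T_0$ maps $Y\cap V$ onto $Y'\cap T(V)$, where $V$ is a neighborhood of $y$ and $Y'$ is a production set. Then $\mathcal N(Y,y)=T_0^t\,\mathcal N(Y',Ty)$.

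The rule has the *separation property* if $\bigcap_j\mathcal N(Y_j,y_j)\ne\{0\}$ whenever $Y_1,\dots,Y_n$ are production sets, $y_j\in Y_j$ and $\sum y_j\in bd\sum Y_j$.

Both $N$ and $N_C$ are marginal rules. We write $G=\operatorname{gph}N_C$, and call $Y$ *thin* if the topological dimension of $G$ is at most $d$.

*Remark 1.* A production set is thin if $\lambda$ is $C^1$, or semialgebraic ([10]), or a difference of convex functions ([12], Section 3). The last case covers all finite unions of convex production sets.

The *intermediate cone* of [7] is
$$N_I(Y,y)=\mathbb R_+\limsup_{z\to y,\ z\notin Y}\partial_cd_Y(z).$$
For $z\notin Y$, the set $\partial_cd_Y(z)$ is the convex hull of the unit proximal normals $(z-y')/d_Y(z)$, where $y'$ ranges over the nearest points to $z$. These vectors are nonnegative, so
$$\|w\|\le1\le\langle w,e\rangle\qquad\text{for all }w\in\partial_cd_Y(z).\tag{1}$$
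It follows that $I=\operatorname{gph}N_I$ is a closed subset of $G$.

An *economy* consists of production sets $Y_1,\dots,Y_n$, an endowment $\omega\in\mathbb R^\ell$, and $m$ consumers. Consumer $i$ has a nonempty, closed, convex consumption set $X_i$ that is bounded below, and a continuous, quasiconcave, locally nonsatiated utility $u_i$. Her revenue is a continuous function $r_i(y,p)$ on $\prod_j bd\,Y_j\times S$, and $\sum_i r_i(y,p)=\langle p,\sum_j y_j+\omega\rangle$. Put
$$X=\sum_iX_i+\mathbb R^\ell_+,\qquad A_t=\Big\{y\in\prod_j bd\,Y_j\ \Big|\ \sum_jy_j+\omega+te\in X\Big\}.$$
The economy is *standard* if it satisfies the following assumptions, which are of the kind used in [2] and [3].

- (B) $A_t$ is bounded for every $t\ge0$.
- (S) If $t\ge0$, $y\in A_t$ and $p\in S\cap\bigcap_jN_I(Y_j,y_j)$, then $\langle p,\sum_jy_j+\omega+te\rangle>\inf\langle p,X\rangle$.
- (R) If $y\in A_0$ and $p\in S\cap\bigcap_jN_I(Y_j,y_j)$, then $r_i(y,p)>\inf\langle p,X_i\rangle$ for all $i$.

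**Definition 2.** An *$\mathcal N$-equilibrium* is a triple $((x_i),(y_j),p)$ with $p\in S$ such that:

- $x_i$ maximizes $u_i$ on $\{x\in X_i\mid\langle p,x\rangle\le r_i(y,p)\}$;
- $y_j\in bd\,Y_j$ and $p\in\mathcal N(Y_j,y_j)$;
- $\sum x_i\le\sum y_j+\omega$, and both sides have the same value at $p$.

The rule $\mathcal N$ has the *equilibrium property* if every standard economy has an $\mathcal N$-equilibrium.

We denote singular homology and cohomology by $H_*$ and $H^*$, and Čech cohomology with compact supports by $H^*_c$. Coefficients are integers unless indicated. We use the following classical facts ([5], [13], [23]).

**Proposition 1.** *Let $Z$ be a locally compact subset of a Euclidean space.*

- (a) *$H^i_c(Z)=0$ for $i>\dim Z$. For $O$ open in $Z$, the sequence $H^d_c(O)\to H^d_c(Z)\to H^d_c(Z\setminus O)\to H^{d+1}_c(O)$ is exact.*
- (b) *If $\dim Z\le d$, the restriction from $H^d_c(Z)$ to any closed subset is onto. Moreover, $H^d_c(Z)$ is generated by the images of the groups $H^d_c(O)$, where $O$ ranges over any open cover.*
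- (c) *If $Z$ is a countable union of compact sets of dimension at most $d$, then $\dim Z\le d$.*
- (d) *(Vietoris–Begle) A proper surjection with compact convex fibres induces isomorphisms on $H^*_c$.*
- (e) *(Alexander duality) For $U$ open and $F$ closed in $M$, $H_i(U,U\setminus F)\cong H_c^{2d-i}(U\cap F)$, naturally in $U$ and $F$.*
- (f) *(Hopf) If $Z$ is compact, $\dim Z\le d$, $C\subseteq Z$ is closed and $H^d_c(Z\setminus C)=0$, then every continuous map from $C$ to the $(d-1)$-sphere extends to $Z$.*

## 3. A normal cone for each prime

Our main result is the following.

**Theorem 1.** *Let $\ell\ge3$. There are marginal rules $N_q$, one for each prime $q$, with the following properties.*

- (a) *$N\subseteq N_q\subseteq N_I$ on all production sets, and $N_q$ has the separation property and the equilibrium property.*
- (b) *If a marginal rule $\mathcal N$ has both properties, there is a prime $q$ such that $N_q(Y,y)\subseteq\mathcal N(Y,y)$ for every thin $Y$ and every $y\in bd\,Y$.*
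- (c) *For each prime $q$ there are a polyhedral production set $Y$, a point $y$, and a vector that belongs to $N_r(Y,y)$ for every prime $r\ne q$ but not to $N_q(Y,y)$.*

**Corollary 1.** *Restrict the marginal rules with both properties to thin sets and order them by inclusion. The minimal elements are exactly the rules $N_q$. For $q\neq r$, the rule $N_q\cap N_r$ does not have the equilibrium property. In particular, there is no smallest marginal rule with both properties.*

*Proof.* Polyhedral sets are thin, so by (c) the rules $N_q$ are pairwise incomparable on thin sets. The first assertion now follows from (a) and (b). The rule $N_q\cap N_r$ contains $N$, so it has the separation property by Lemma 1 below. On thin sets it contains no $N_{q'}$, so by (b) it lacks the equilibrium property. $\square$

In the rest of this section we construct $N_q$. We first characterize the separation property. The next lemma is a form of the known minimality of limiting normals ([14]).

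**Lemma 1.** *A marginal rule has the separation property if and only if it contains $N$.*

*Proof.* Sufficiency is Corollary 2(b) of [15], since subgradients of $d_Y$ at points of $Y$ are limiting normals.

For necessity, let $p\neq0$ be a proximal normal to $Y$ at $y$. Scale it so that the open ball $B=B(y+p,\|p\|)$ misses $Y$. Then $C=B+\mathbb R^\ell_+$ also misses $Y$. The set $Y'=-cl\,C$ is a convex production set containing $-y$, and $N_C(Y',-y)\subseteq\mathbb R_+p$. For $\varepsilon>0$ we have $cl\,C+\varepsilon e\subseteq C$, so $\varepsilon e\notin Y+Y'$. Thus $0\in bd(Y+Y')$, and separation gives $p\in\mathcal N(Y,y)$. Limiting normals are limits of proximal normals, so (N1) completes the proof. $\square$

A *smoothing* of $Y$ is a sequence of $C^\infty$ functions $\lambda^k$ on $E$ such that $\varepsilon_k=\sup|\lambda^k-\lambda|\to0$ and $\nu^k=e/\ell+\nabla\lambda^k$ takes values in $S$. Its *limit graph* is $L=\limsup_k\operatorname{gph}\nu^k$. We put
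$$\pi^k(s,p)=\langle p,s\rangle-\lambda^k(s),\qquad w^k(s,p)=\nabla_s\pi^k(s,p)=p-\nu^k(s).$$
Mollification gives a smoothing with $L\subseteq G$, because $\partial_c\lambda$ is upper semicontinuous with convex values.

**Lemma 2.** *Every production set has a smoothing with $L\subseteq I$.*

*Proof.* The set $Y^k=\{d_Y\le1/k\}$ is a production set with $Y\subseteq Y^k\subseteq Y+e/k$. At a boundary point $z$ of $Y^k$ we have $0\notin\partial_cd_Y(z)$ by (1). Hence $N_C(Y^k,z)\subseteq\mathbb R_+\partial_cd_Y(z)$ ([6], Theorem 2.4.7, Corollary 1). Using (1) again, the Clarke graphs $G^k$ of the sets $Y^k$ satisfy $\limsup_kG^k\subseteq I$.

Now mollify the function defining $Y^k$ so finely that it changes by at most $1/k$, and that the graph of the resulting $\nu^k$ over $B(0,k)$ lies within $1/k$ of $G^k$. $\square$

We next define an auxiliary cone $N_D$. We declare that $p\notin N_D(Y,y)$ if there are $\delta,\sigma>0$ and a continuous map $\eta:(Y\cap B(y,\delta))\times[0,\delta]\to Y$ with
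$$\|\eta(z,t)-z\|\le t,\qquad\langle p,\eta(z,t)-z\rangle\ge\sigma t .$$
In the language of [9], the function $-\langle p,\cdot\rangle$ on $Y$ has positive weak slope at $y$.

Let $D=\operatorname{gph}N_D$. A pair $(\bar s,\bar p)\in M$ lies outside $D$ if and only if there are $\delta,\sigma>0$ and a continuous map $\eta:B(\bar s,\delta)\times[0,\delta]\to E$ with
$$\|\eta(s,t)-s\|\le t,\qquad\pi(\eta(s,t),\bar p)\ge\pi(s,\bar p)+\sigma t.\tag{2}$$
Indeed, a deformation in $Y$ can be pushed to the boundary along $e$, which only raises the profit. Conversely, a deformation of the boundary extends to $Y$ by translation along $-e$, after rescaling $t$. Note that (2) remains true with $\sigma/2$ in place of $\sigma$ for all prices within $\sigma/2$ of $\bar p$.

**Lemma 3.** *$D\subseteq L$ for every smoothing. Moreover, $N_D$ is a marginal rule and $N\subseteq N_D\subseteq N_I$.*

*Proof.* Let $(\bar s,\bar p)\notin L$. There is $\kappa>0$ such that $\|w^k(\cdot,\bar p)\|\ge\kappa$ on $B(\bar s,2\kappa)$ for all large $k$. Let $\Psi^k_t$ be the unit speed flow of this field. Put $t_i=2^{-i}\kappa$ for $i\ge 0$, and choose large indices $k_i$ with $\varepsilon_{k_i}\le\kappa t_i/16$. For $s\in B(\bar s,\kappa)$ set $\eta(s,0)=s$ and
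$$\eta(s,t)=\Psi^{k_{i+1}}_{t_i-t}\big(\Psi^{k_i}_{2t-t_i}(s)\big),\qquad t_{i+1}\le t\le t_i .$$
This map is continuous and moves $s$ by at most $t$. It raises $\pi(\cdot,\bar p)$ by at least $\kappa t-2\varepsilon_{k_i}-2\varepsilon_{k_{i+1}}\ge\kappa t/2$. So $(\bar s,\bar p)\notin D$.

If $p_h<0$, the deformation $z\mapsto z-te_h$ shows that $p\notin N_D(Y,y)$. Thus every nonzero element of $N_D(Y,y)$ has a positive multiple in $S$, and Lemma 2 gives $N_D\subseteq N_I$. Conditions (N1) and (N2) follow directly from the definition. A regular normal admits no deformation $\eta$, so it belongs to $N_D$. By (N1), $N\subseteq N_D$. $\square$

**Lemma 4.** *There is a continuous map $v:M\to E$, nonzero on $M\setminus D$, with the following property. For every smoothing and every compact $C\subseteq M\setminus L$, the maps $v,w^k:C\to E\setminus\{0\}$ are homotopic for all large $k$.*

*Proof.* Choose countably many deformations $\eta_i$ as in (2), with data $\bar s_i,\bar p_i,\delta_i,\sigma_i$, and continuous functions $\psi_i:M\to[0,\min(\delta_i,2^{-i})]$. We require that $\psi_i$ be supported in $B(\bar s_i,\delta_i)\times B(\bar p_i,\sigma_i/2)$ and that the sets $\{\psi_i>0\}$ cover $M\setminus D$.

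For $t\in[0,1]$ let $T_{i,t}(s,p)=(\eta_i(s,t\psi_i(s,p)),p)$, extended by the identity. This map strictly raises $\pi$ where $t\psi_i>0$ and fixes all other points. The compositions $T_{i,t}\circ\dots\circ T_{1,t}$ converge uniformly to a map $(s,p)\mapsto(h_t(s,p),p)$, continuous in $(t,s,p)$. We have $h_0(s,p)=s$ and $\pi(h_t(s,p),p)\ge\pi(s,p)$. The inequality is strict if $t=1$ and $(s,p)\notin D$. Put $v(s,p)=h_1(s,p)-s$.

Let $\Phi^k_t$ be the flow of $w^k(\cdot,p)$. On $C$ consider the three homotopies
$$\Phi^k_t(h_1(s,p))-s,\qquad\Phi^k_1(h_t(s,p))-s,\qquad\frac{\Phi^k_t(s)-s}{t},\qquad t\in[0,1],$$
where the last one equals $w^k$ at $t=0$. Together they join $v$ to $w^k$. We check that they do not vanish for large $k$.

By Lemma 3, $C$ misses $D$. So $h_1$ raises $\pi$ on $C$ by at least some $\gamma>0$, and the first homotopy does not vanish once $2\varepsilon_k<\gamma$.

There is $\kappa>0$ such that $\|w^k(s',p)\|\ge\kappa$ whenever $(s,p)\in C$, $\|s'-s\|\le\kappa$ and $k$ is large. A trajectory of duration $1$ ending at $s$ either stays in $B(s,\kappa)$ or travels a length at least $\kappa$ inside it. In both cases it raises $\pi^k$ by at least $\kappa^2$. Hence it cannot start at $h_t(s,p)$ once $2\varepsilon_k<\kappa^2$, and the second homotopy does not vanish.

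The third does not vanish because $w^k(s,p)\ne0$ and $\Phi^k$ is a gradient flow. $\square$

By Proposition 1(d), $H^d_c(G)\cong H^d_c(E)\cong\mathbb Z$. For a relatively open set $O\subseteq G$, let $\operatorname{mult}(O)\ge0$ be the generator of the image of $H^d_c(O)\to H^d_c(G)$. If $O'\subseteq O$, then $\operatorname{mult}(O)$ divides $\operatorname{mult}(O')$.

**Definition 3.** Let $q$ be a prime. Let $R_q$ be the union of the relatively open sets $O\subseteq G$ such that $\dim O\le d$ and $q$ divides $\operatorname{mult}(O)$. Then $N_q$ is the subcone of $N_C$ whose graph is
$$K_q=(D\setminus R_q)\cup\operatorname{gph}N .$$

**Lemma 5.**

- (a) *For every open $U\subseteq M$, the image of $v_*:H_d(U,U\setminus G)\to H_d(E,E\setminus\{0\})=\mathbb Z$ is generated by $\operatorname{mult}(U\cap G)$.*
- (b) *$\dim R_q\le d$, and $q$ divides $\operatorname{mult}(R_q)$.*
- (c) *The maps in* (N2) *preserve multiplicities and the set $R_q$. Hence $N_q$ is a marginal rule, and $N\subseteq N_q\subseteq N_D\subseteq N_I$.*
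- (d) *If $Y$ is thin, then $K_q=(G\setminus R_q)\cup\operatorname{gph}N$.*

*Proof.* (a) By duality, $H_d(M,M\setminus G)\cong H^d_c(G)\cong\mathbb Z$. Take a disc $\{s\}\times B$, where $B\subseteq\Pi$ is a closed ball containing $S$ in its interior. On this disc $w^k$ has degree $\pm1$, and so does $v$ by Lemma 4. Thus $v_*$ is an isomorphism when $U=M$. The general case follows from the naturality of duality.

(b) This follows from Proposition 1(b) and (c).

(c) For a nonempty connected open set $V\subseteq E$, the map $H^d_c(G|_V)\to H^d_c(G)$ is an isomorphism by Proposition 1(d). So the multiplicity of $O\subseteq G|_V$ depends only on the topological pair $(G|_V,O)$. A map as in (N2) induces a homeomorphism between two such pieces of Clarke graphs. It therefore preserves multiplicities and dimensions, and hence $R_q$. The rest follows from Lemma 3.

(d) Apply (a) to $U=M\setminus D$, where $v$ does not vanish. This gives $\operatorname{mult}(G\setminus D)=0$, so $G\setminus D\subseteq R_q$. $\square$

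By Lemma 1, $N_q$ has the separation property. Since it contains $N$, the price in the Second Welfare Theorem of [15] also satisfies the rule $N_q$ for every firm with free disposal.

The next result says that $K_q$ still carries a degree modulo $q$. Let $o$ be the orientation class in $H^d(E,E\setminus\{0\};\mathbb Z/q)$.

**Proposition 2.** *There is a class $\tau\in H^d(M,M\setminus K_q;\mathbb Z/q)$ whose restriction to $(M,M\setminus D)$ is $v^*o$.*

*Proof.* It suffices to find such a class for the smaller closed set $K=D\setminus R_q$. The set $U=(M\setminus G)\cup R_q$ is open, and $M\setminus K=U\cup(M\setminus D)$. By the exact sequence of the triple $(M,M\setminus K,M\setminus D)$ and excision, we must show that $v^*o$ vanishes on $(U,U\setminus D)$.

Since $\dim R_q\le d$, duality gives $H_{d-1}(U,U\setminus D)\cong H^{d+1}_c(R_q\cap D)=0$. By the universal coefficient theorem, it is then enough to show that $v_*H_d(U,U\setminus D)\subseteq q\mathbb Z$. The map $H_d(U,U\setminus G)\to H_d(U,U\setminus D)$ corresponds to the restriction $H^d_c(R_q)\to H^d_c(R_q\cap D)$, which is onto. Lemma 5(a) and (b) now give the inclusion. $\square$

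## 4. Formula to compute the cones for polyhedral sets

We call $Y$ *polyhedral* if $\lambda$ is affine on the cells of a finite polyhedral complex covering $E$. Fix such a complex. For a cell $F$, let $\Pi_F$ be the set of $p\in\Pi$ for which $\pi(\cdot,p)$ is constant on $F$. It is an affine space of dimension $d-\dim F$, and $G\subseteq\bigcup_F(ri\,F\times\Pi_F)$. In particular, $Y$ is thin.

A pair $(s,p)\in ri\,F\times\Pi_F$ is *generic* if $p\notin\Pi_{F'}$ for every cell $F'\supsetneq F$. The other pairs form the closed set $\Xi=\bigcup_{F\subsetneq F'}F\times\Pi_{F'}$, which has dimension less than $d$. The cone of *profitable directions* is
$$\Gamma(s,p)=\{u\in E\mid\pi(s+tu,p)>\pi(s,p)\text{ for all small }t>0\}.$$
We write $\chi$ for the Euler characteristic of singular homology, with $\chi(\emptyset)=0$.

**Proposition 3.** *If $Y$ is polyhedral, then*
$$K_q=G\setminus R_q=cl\,\{(s,p)\text{ generic}\mid\chi(\Gamma(s,p))\not\equiv1\ (\mathrm{mod}\ q)\}.$$

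*Proof.* We use the smoothing by mollification. We first show that, for every small open ball $U$ around a generic pair $(s,p)\in ri\,F\times\Pi_F$,
$$\operatorname{mult}(U\cap G)=|1-\chi(\Gamma(s,p))|.\tag{3}$$

Split $E=E_1\oplus E_2$ orthogonally, with $E_2$ parallel to $F$. For small $u=u_1+u_2$ we have $\pi(s,p)-\pi(s+u,p)=f(u_1)$, where $f$ is piecewise linear and positively homogeneous on $E_1$. Thus $\Gamma(s,p)=\{f<0\}\times E_2$. Genericity gives $0\notin\partial_cf(u_1)$ for $u_1\ne0$, and also $U\cap G\subseteq \operatorname{aff}F\times\Pi_F$.

By Proposition 1(b) and (e), $H_d(U,U\setminus G)$ is generated by a small disc transversal to this $d$-plane, namely $u\mapsto(s+u_1,p+u_2)$. On this disc $w^k=u_2-\nabla f^k(u_1)$, where $f^k$ is a mollification of $f$. By Lemmas 4 and 5(a), $\operatorname{mult}(U\cap G)=|\deg\nabla f^k|$ for large $k$. If $E_1=\{0\}$, this degree is $1$ and (3) holds.

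Otherwise, by homogeneity, $\|\nabla f^k\|$ is bounded away from zero outside a ball that shrinks to $0$ as $k\to\infty$. Perturb $f^k$ inside that ball to a Morse function $g$. For large $c$, Morse theory gives
$$\deg\nabla f^k=\deg\nabla g=\chi(E_1,\{g\le-c\})=1-\chi(\{g\le-c\}).$$
Since $g-f$ is bounded, the families $\{g\le-c\}$ and $\{f\le-c\}$ interlace. For large $c$, the inclusions within each family are homotopy equivalences. Hence all these sets have the homology of $\{f<0\}$, which proves (3).

Let $\Sigma$ be the closure in the statement. By (3), $\Sigma\subseteq G\setminus R_q$. For $O=G\setminus\Sigma$, (3) also gives $O\setminus\Xi\subseteq R_q$. Since $\dim\Xi<d$, the map $H^d_c(O\setminus\Xi)\to H^d_c(O)$ is onto. By Lemma 5(b), $q$ divides $\operatorname{mult}(O)$. Therefore $\Sigma=G\setminus R_q$.

In view of Lemma 5(d), it remains to show that $(s,p)\notin R_q$ when $p$ is a regular normal at $y(s)$. In that case $\pi(s,p)-\pi(s+u,p)$ is nonnegative and positively homogeneous for small $u$. Euler's identity gives $\langle p'-p,u\rangle\ge0$ whenever $(s+u,p')\in G$. Hence the boundary of a small disc $u\mapsto(s+u,p-u)$ misses $G$, and $\langle w^k,u\rangle<0$ on it for large $k$. So $w^k$ has degree $\pm1$ on this disc, and every neighborhood of $(s,p)$ in $G$ has multiplicity $1$. $\square$

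*Proof of Theorem 1(c).* Divide a plane in $E$ into $2(q+1)$ equal sectors. Let $f$ be linear on each sector, with values $\alpha$ and $-\alpha$ alternately at the unit vectors of the dividing rays. Let $\lambda$ be $f$ composed with the orthogonal projection onto the plane. For small $\alpha>0$ this defines a polyhedral production set.

The pair $(0,e/\ell)$ is generic. Its profitable directions form $q+1$ disjoint open convex wedges, so by (3) its small neighborhoods have multiplicity $q$. By Proposition 3, $e/\ell\in N_r(Y,0)$ if and only if $r\ne q$. $\square$

*Remark 2.* Since $N_r\subseteq N_I$, the example shows that each $N_q$ is strictly smaller than $N_I$ on some polyhedral set, already with three goods.

## 5. A general equilibrium application

The following theorem completes the proof of Theorem 1(a). The production sets need not be thin.

**Theorem 2.** *For every prime $q$, every standard economy has an $N_q$-equilibrium.*

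*Proof.* A subscript $j$ marks the objects attached to $Y_j$. For $s=(s_1,\dots,s_n)\in E^n$ and $p\in S$ put
$$z(s)=\sum_jy_j(s_j)+\omega,\qquad\mu_i(p)=\inf\langle p,X_i\rangle,\qquad\Delta(s,p)=\sum_i\mu_i(p)-\langle p,z(s)\rangle .$$
Each $\mu_i$ is finite, concave and upper semicontinuous on the simplex $S$, hence continuous ([21], Theorem 10.2). Since $X$ is closed and convex,
$$\theta(s):=\min\{t\mid z(s)+te\in X\}=\max_{p\in S}\Delta(s,p).$$
By (B), the sublevel sets of $\theta$ are compact.

Let $Z$ be the closed set of pairs $(s,p)\in E^n\times S$ with $(s_j,p)\in I_j$ for all $j$. Assumption (S) with $t=\theta^+(s)$ gives $\Delta<\theta^+$ on $Z$. By compactness there is $\gamma\in(0,1)$ such that
$$\Delta\le\theta^+-\gamma\quad\text{on }Z\cap\{\theta\le1\}.\tag{4}$$

*Step 1: a degree computation.* The set $Y_0=-X$ is a convex production set. Let $s_0$ be the orthogonal projection of $-\sum_{j\ge1}s_j-\omega$ onto $E$. Then
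$$\theta(s)=\sum_{j=0}^n\lambda_j(s_j)-\langle\omega,e\rangle/\ell,$$
and for $p\in S$ we have $(s_0,p)\in G_0$ if and only if $\Delta(s,p)=\theta(s)$.

Take smoothings of $Y_0,\dots,Y_n$ as in Lemma 2. Define $\theta^k$ by replacing each $\lambda_j$ with $\lambda_j^k$, and put $\bar p^k(s)=\nu^k_0(s_0)$. Then $\theta^k\to\theta$ uniformly and
$$\nabla_{s_j}\theta^k(s)=\nu^k_j(s_j)-\bar p^k(s).$$

Choose a closed ball $B\supseteq\{\theta\le1\}$ and a number $T>\max(1,\max_B\theta)$. For large $k$, the function $\theta^k$ has no critical point in $\{0\le\theta\le T+2\}$. Otherwise a limit would give a pair in $Z$ with $\Delta=\theta\ge0$.

Take $k$ also large enough that $|\theta^k-\theta|<1/4$. Then
$$Q:=\{\theta^k\le1/2\}\subseteq B\subseteq\{\theta^k\le T+1\},$$
and the negative gradient flow retracts the last set onto $Q$. Thus $Q$ is a retract of a ball, so it is nonempty and contractible. The Poincaré–Hopf theorem gives
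$$\deg(\nabla\theta^k,\{\theta<1\})=\chi(Q)=1.\tag{5}$$

*Step 2: approximate demand.* Regard $r_i$ as a function of $(s,p)$ and define
$$\tilde r_i=\mu_i+\frac{(r_i-\mu_i)^+}{\sum_h(r_h-\mu_h)^+}\,(-\Delta)^+,$$
where the last term is $0$ if the denominator vanishes. Since $\sum_h(r_h-\mu_h)=-\Delta$, these functions are continuous. They satisfy $\tilde r_i\ge\mu_i$ and $\sum_i\tilde r_i=\langle p,z\rangle+\Delta^+$. They equal $r_i$ wherever $r_h\ge\mu_h$ for all $h$.

Fix $0<\varepsilon<\gamma$. Let $U_i(s,p)$ be the maximum of $u_i$ on $\{x\in X_i\mid\|x\|\le1/\varepsilon,\ \langle p,x\rangle\le\tilde r_i\}$, or $-\infty$ if this set is empty. The function $U_i$ is upper semicontinuous. The set
$$\{x\in X_i\mid\langle p,x\rangle<\tilde r_i(s,p)+\varepsilon/m,\ \ u_i(x)>U_i(s,p)-\varepsilon\}$$
is nonempty and convex, and each of its points remains in it for nearby $(s,p)$. A partition of unity therefore gives a continuous selection $\xi_i$ on $E^n\times S$. The excess demand $g=\sum_i\xi_i-z$ satisfies
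$$\langle p,g\rangle\le\Delta^++\varepsilon.\tag{6}$$

For $p\in\Pi$ let $\hat p=\operatorname{proj}_Sp$, and put
$$\varphi(s,p)=\operatorname{proj}_S(\hat p+g(s,\hat p)),\qquad F(s,p)=p-\varphi(s,p)\in E.$$
Then $F(s,p)=0$ if and only if $p\in S$ and $p$ maximizes $\langle\cdot,g(s,p)\rangle$ on $S$.

*Step 3: the boundary condition.* Suppose that $(s,p)\in Z$, $\bar p\in S$ and $\theta(s)=\Delta(s,\bar p)=1$. We claim that
$$p\ne(1-t)\varphi(s,p)+t\bar p\qquad\text{for all }t\in[0,1].\tag{7}$$
We have $\langle\bar p,g\rangle\ge\Delta(s,\bar p)=1$, while $\langle p,g\rangle\le1-\gamma+\varepsilon<1$ by (4) and (6). Also $\langle\varphi-p,g\rangle\ge0$, by the projection inequality. So equality in (7) would force $t=0$ and $F(s,p)=0$. This is impossible because $\langle\bar p,g\rangle>\langle p,g\rangle$.

Let $W=\{\theta<1\}\times B'$, where $B'$ is an open ball of $\Pi$ containing $S$. Define
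$$\Theta^k(s,p)=\big(F(s,p),\,w_1^k(s_1,p),\dots,w_n^k(s_n,p)\big)\in E^{n+1}.$$
Deform the first component linearly to $p-\bar p^k(s)$. For large $k$ this homotopy has no zero on $bd\,W$. Indeed, such zeros have $p\in S$ and $\theta(s)=1$, and a limit of them would contradict (7).

Subtracting the first component from the others then gives the map $(p-\bar p^k(s),-\nabla\theta^k(s))$. In it we may deform $\bar p^k$ to a constant in $S$. By (5),
$$\deg(\Theta^k,W)=\pm1\quad\text{for large }k.\tag{8}$$

*Step 4: reduction modulo $q$.* Let $\operatorname{pr}_j(s,p)=(s_j,p)$, and let $\tau_j$ be the class given by Proposition 2 for $Y_j$. Put
$$C_q=\{(s,p)\in W\mid F(s,p)=0,\ p\in N_q(Y_j,y_j(s_j))\text{ for all }j\}.$$
The relative cup product defines a class
$$a=F^*o\smile\operatorname{pr}_1^*\tau_1\smile\dots\smile\operatorname{pr}_n^*\tau_n\in H^{(n+1)d}(W,W\setminus C_q;\mathbb Z/q).$$
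We show that $a\ne0$, which implies $C_q\ne\emptyset$.

By (7), the compact set $bd\,W\cap\{F=0\}$ misses $Z$. So it is covered by sets $\operatorname{pr}_j^{-1}(V_j)$, where each $V_j$ is open with compact closure in $M\setminus I_j$. Therefore
$$C=\{(s,p)\in cl\,W\mid F(s,p)=0,\ (s_j,p)\notin V_j\text{ for all }j\}$$
is a compact subset of $W$, and it contains $C_q$.

Since $M$ is contractible, $H^d(M,V_j;\mathbb Z/q)\cong H^{d-1}(V_j;\mathbb Z/q)$. By Lemma 4, the restriction of $\tau_j$ to $(M,V_j)$ is thus $v_j^*o=(w_j^k)^*o$ for large $k$. Hence the restriction of $a$ to $(W,W\setminus C)$ is $(\Theta^k)^*(o\times\dots\times o)$. Its value on the fundamental class of $W$ along $C$ is $\deg(\Theta^k,W)$ modulo $q$, which is nonzero by (8).

*Step 5: passage to the limit.* Take $(s,p)\in C_q\subseteq Z$. Since $F(s,p)=0$, inequality (6) gives $g\le(\Delta^++\varepsilon)e$, and so $\theta\le\Delta^++\varepsilon$. If $\Delta>0$, then (4) would give $\Delta\le\Delta+\varepsilon-\gamma$, which is false. Therefore
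$$\sum_i\xi_i(s,p)\le z(s)+\varepsilon e,\qquad\theta(s)\le\varepsilon.$$

Let $\varepsilon\to0$. The points $s$, $p$ and $\xi_i(s,p)$ stay bounded, so we may pass to limits $s$, $p$ and $x_i$. By (N1), $p\in N_q(Y_j,y_j(s_j))$ for all $j$. Moreover $\sum_ix_i\le z(s)$, so (R) applies and gives $\tilde r_i=r_i>\mu_i$ at $(s,p)$.

By the choice of $\xi_i$, we have $\langle p,x_i\rangle\le r_i$, and $u_i(x_i)\ge u_i(x)$ for every $x\in X_i$ with $\langle p,x\rangle<r_i$. Since $r_i>\mu_i$, such points $x$ are dense in the budget set, so $x_i$ is optimal. Local nonsatiation gives $\langle p,x_i\rangle=r_i$. Summing over $i$ gives $\langle p,\sum_i x_i\rangle=\langle p,z(s)\rangle$. $\square$

## 6. Minimality: economies without equilibrium

Theorem 1(b) follows from part (a) of the next theorem. That part uses revenue shares that vary with prices and production, as the model allows. Part (b) shows that the failure also occurs under private ownership, if there are further goods that the nonconvex firm neither uses nor produces.

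**Theorem 3.** *Let $\mathcal N$ be a marginal rule with the separation property. Suppose that for every prime $q$ the inclusion $N_q\subseteq\mathcal N$ fails on some thin set. Then there is a thin production set $Y$ for which both statements below hold.*

- (a) *Some standard economy with the single firm $Y$ and $\ell$ Cobb–Douglas consumers has no $\mathcal N$-equilibrium.*
- (b) *There is a standard private ownership economy with $2\ell-1$ goods and two firms, $Y\times(-\mathbb R^d_+)$ and a convex cone, with the following property. At every $N_C$-equilibrium, the vector of the first $\ell$ prices lies outside $\mathcal N(Y,y)$, where $y$ is the plan of the first firm in these goods.*

*Both economies satisfy* (S) *and* (R) *even with $N_C$ in place of $N_I$.*

*Proof. Step 1: the production set.* Fix a prime $q$. By hypothesis and Lemma 1, there is a thin set, defined by a function $\lambda$, and a point $(\bar s,\bar p)\in G\setminus R_q$ outside $\operatorname{gph}\mathcal N$. Let $\psi\ge0$ be a smooth function supported in the open unit ball of $E$ and equal to $1$ near $0$. Put
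$$\lambda_q(s)=\alpha\,\psi(s)\big(\lambda(\bar s+s)-\lambda(\bar s)\big),$$
with $\alpha>0$ so small that $\lambda_q$ has Lipschitz constant at most $1/(2\ell)$.

The function $\lambda_q$ defines a production set. By the product rule, its Clarke graph over $\{\psi>0\}$ embeds in the original one, and over $\{\psi=0\}$ it is the graph of the constant $e/\ell$. So the new set is thin, by Proposition 1(c).

Near $0$, the new set is the image of the old one under the affine map $y(\bar s)+s+te\mapsto s+\alpha te$. By (N2) and Lemma 5(c), its Clarke graph has a point over $0$ that lies neither in $R_q$ nor in $\operatorname{gph}\mathcal N$. By (N1), this point has a relatively open neighborhood $O_q$, lying over the open unit ball, that misses $\operatorname{gph}\mathcal N$. Since $\dim O_q\le d$ and $O_q\not\subseteq R_q$, the prime $q$ does not divide $\operatorname{mult}(O_q)$.

No prime divides all the numbers $\operatorname{mult}(O_q)$. Hence finitely many of them, for $q_1,\dots,q_r$ say, have greatest common divisor $1$. Choose points $a_1,\dots,a_r\in E$ at mutual distance greater than $2$, and let $Y$ be defined by the function $\sum_i\lambda_{q_i}(\cdot-a_i)$.

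From now on all objects refer to this set $Y$. It is thin, and $p\ge e/(2\ell)$ on $G$. Let $B=B(0,\rho)$ contain the closed unit balls around the points $a_i$. For $s\notin B$ we have $y(s)=s$, and the only price in $G$ over $s$ is $e/\ell$.

*Step 2: a field without zeros on the rule.* Let $K=\operatorname{gph}\mathcal N$. The restriction
$$\mathbb Z\cong H^d_c(G|_B)\to H^d_c(K|_B)$$
is onto by Proposition 1(b). The translates of the sets $O_{q_i}$ miss $K$, so this map annihilates every $\operatorname{mult}(O_{q_i})$. Therefore $H^d_c(K|_B)=0$.

By Hopf's theorem, the map $(s,p)\mapsto s$ from $K|_{bd\,B}$ to $bd\,B$ extends to $K|_{cl\,B}$. Tietze's theorem then gives a continuous map $\zeta:M\to E$ with
$$\zeta\ne0\ \text{ on }K,\qquad\zeta(s,p)=s\ \text{ for }\|s\|\ge\rho.\tag{9}$$

*Step 3: proof of (a).* Let $\omega=\beta e$ and $z(s)=y(s)+\omega$, with $\beta>0$ so large that $z(s)$ is strictly positive on $cl\,B$. The set $A=\{s\mid z(s)\ge0\}$ is compact. On $K|_A$ define the vector of value shares $b(s,p)\in S$ by
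$$b_h(s,p)=p_hz_h(s)/\langle p,z(s)\rangle.$$
Over $cl\,B$ this vector is strictly positive. Over $A\setminus B$ it equals $e/\ell+s/(\ell\beta)$. By (9), for small $\varepsilon>0$ the map $\sigma=b-\varepsilon\zeta$ sends $K|_A$ into a compact convex subset of $ri\,S$, and $\sigma\ne b$ at every point of $K|_A$. Extend $\sigma$ continuously to $E\times S$ with values in the same subset.

Choose $\delta>0$ so small that $\sigma_h>\delta/\ell$ everywhere, for all $h$. For $h=1,\dots,\ell$, give consumer $h$ the consumption set $\mathbb R^\ell_+$, the Cobb–Douglas utility with exponent vector $(1-\delta)e_h+\delta e/\ell$, and the revenue
$$r_h=\frac{\sigma_h(s,p)-\delta/\ell}{1-\delta}\,\langle p,z(s)\rangle .$$
The revenue shares are positive and add up to $1$. Assumption (B) holds because $y(s)=s$ outside $B$. Assumptions (S) and (R) hold with $N_C$, because the prices in $G$ are strictly positive and $\langle e,z(s)\rangle>0$ for all $s$.

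At an $\mathcal N$-equilibrium we would have $(s,p)\in K|_A$. Markets would clear exactly, since $p$ is strictly positive. The consumers together spend the fraction $\sigma_h(s,p)$ of total revenue on good $h$. Hence $\sigma(s,p)=b(s,p)$, a contradiction.

*Step 4: proof of (b).* Let $J:E\to\mathbb R^d$ be a linear isometry and $c=(\rho+1,\dots,\rho+1)\in\mathbb R^d$. Consider the compact convex set of strictly positive prices
$$Q=\{(p,c+Ju)\mid p\in S,\ p\ge e/(4\ell),\ u\in E,\ \|u\|\le\rho\}.$$
The firms are $Y_1=Y\times(-\mathbb R^d_+)$ and the polar cone $Y_2=\{x\mid\langle P,x\rangle\le0\text{ for all }P\in Q\}$. On $Q$ define the excess demand
$$(p,c+Ju)\mapsto\big(u+te,\,-J\zeta(u,p)\big),$$
where the real number $t=t(p,u)$ is determined by Walras' law.

This map extends to all strictly positive prices as a continuous map that is homogeneous of degree zero and satisfies Walras' law. By Debreu's theorem ([8]), on any compact set of strictly positive prices such a map is the sum of the excess demands of finitely many consumers. These consumers have nonnegative endowments and continuous, monotone, strictly convex preferences on the nonnegative orthant. Take such consumers for $Q$, and discard those with zero endowment, whose excess demand is zero.

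Add one consumer who owns both firms, has the utility $\min(x_1,\dots,x_\ell)$ on the nonnegative orthant, and has the endowment $(\beta e,0)$. Here $\beta>\sup_G|\pi|$, which is finite because $\pi=0$ on $G|_{E\setminus B}$.

The price $P_0=(e/\ell,c)$ is interior to $\mathbb R_+Q$. So $\langle P_0,\cdot\rangle$ is at most a negative multiple of the norm on $Y_2$. It is also bounded above on $Y_1$, and (B) follows.

Let a nonzero price be a Clarke normal to both firms. Because of the second firm, it is a positive multiple of some $P=(p,c+Ju)\in Q$, and that firm makes zero profit. Since $P$ is strictly positive, the plan of the first firm is $(y(s),0)$ with $(s,p)\in G$. All revenues are then positive, which gives (S) and (R).

At an equilibrium, markets clear exactly, and the excess demand of the owner is a multiple of $(e,0)$. The plan of the second firm is therefore
$$y_2=\big(u-s+t'e,\,-J\zeta(u,p)\big)$$
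for some real $t'$. Since this plan lies in $Y_2$ and makes zero profit, $P$ maximizes $\langle\cdot,y_2\rangle$ on $Q$.

As $p\ge e/(2\ell)$, optimality in $p$ gives $u=s$. If $\zeta(u,p)\ne0$, optimality in $u$ gives $u=-\rho\,\zeta(u,p)/\|\zeta(u,p)\|$. This contradicts (9), which says that $\zeta(u,p)=u$ when $\|u\|=\rho$. Hence $\zeta(s,p)=0$, and by (9) we conclude that $p\notin\mathcal N(Y,y(s))$. $\square$

*Remark 3.* Separation and existence hold for $N_q$ on all production sets, whereas minimality is proved only on thin ones. We do not know whether $N_q$ can be reduced further on sets whose Clarke graph has dimension greater than $\ell-1$, such as the example in [16].
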